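# Stability (over time) of Modified-CS from $(1+\eta)S_0$ Fourier Samples per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we find, to first order, how many Fourier samples per frame are needed for stable recursive reconstruction of a sparse signal sequence with slowly changing support. Let the signals have length $m$ and support size $S_0$, with at most $k$ new or small coefficients per frame. We show that $(1+\eta)S_0$ samples per frame suffice for modified-CS if they are chosen from the previous support estimate and $k\le c\,\eta^{11}S_0/\log^7m$. The guarantee holds at all times, for every such sequence and every bounded noise. The error is at most $C\eta^{-2}$ times the noise level. The same holds for Fourier samples of Haar-sparse images, with one more logarithm in the condition on $k$. No method can use fewer than $S_0$ samples, even if it is told the support. Without feedback, the same guarantee requires order $S_0\log(m/S_0)$ measurements of any kind. The main step is a row selection theorem for unitary matrices, in which each known index costs $1+\eta$ rows and only the unknown indices incur logarithmic factors.

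## I. Introduction

In this work, we study how few measurements modified-CS [2] needs in order to remain stable over time. Modified-CS reconstructs each frame by minimizing the $\ell_1$ norm outside the previous support estimate, $T$. Vaswani [1] proved that its support errors and reconstruction error obey time-invariant bounds when $S_a$ indices enter and leave a support of size $S_0$ at every time. Zhan and Vaswani [3] extended this to more general signal models. The main intended application is real-time dynamic MRI, where each measurement is a Fourier coefficient and costs scan time [4].

These results assume a restricted isometry property (RIP) of order larger than $S_0$, such as $\delta_{S_0+3S_a}<(\sqrt2-1)/2$. Any such condition forces order $S_0\log(m/S_0)$ measurements, just as for simple CS. For Fourier rows, the standard sufficient count is $O(S_0\log^2S_0\log m)$ [9], [10]. Yet the reason to use a recursive method is that most of the support is already known. One would like to pay a single sample for each known coefficient, and logarithmic factors only for the changes. *We prove that this is possible, up to a factor $1+\eta$, if the support estimate is also fed back to the sampler.* The reconstruction program is unchanged.

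For Gaussian matrices and a fixed $T$ that misses $k$ indices, $O(|T|+k\log m)$ measurements are known to suffice [6], [7]. Fourier rows behave differently. If $T$ is a subgroup of $\mathbb Z_m$, the rows restricted to $T$ fall into $|T|$ classes, and every class must be sampled. Independent draws from any one distribution therefore need order $|T|\log|T|$ samples, even when $k=0$ (see [8]). Accordingly, the guarantees for variable-density and support-dependent random sampling [11], [12] multiply the whole support size by logarithms.

When the support is known exactly, the barrier method of Batson, Spielman and Srivastava [13] removes the logarithm. Dolbeault and Chkifa [14] obtain stable least squares (LS) from $(1+\eta)|T|$ samples in this way. Those results do not locate coefficients outside $T$, so they cannot follow a changing support. Support-adapted and scan-adapted sampling have also been used in MRI practice [15], [16]. We are not aware of an earlier stable recovery guarantee for general $T$ from Fourier rows of the form $O(|T|)+k\,\mathrm{polylog}(m)$, with any leading constant.

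The problem and the results are described in Secs. I-A and I-B, and the signal model in Sec. II. Sec. III contains the stability result and the lower bounds. Sec. IV gives the row selection algorithm and proves its guarantee, using lemmas proved in the Appendix. Sec. V concludes.

### A. Notation and Problem Definition

We write $[m]=\{1,\dots,m\}$ and $T^c=[m]\setminus T$. The restriction of a vector $v$ to $T$ is $v_T$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $^*$ is the conjugate transpose.

Let $U\in\mathbb C^{m\times m}$ be unitary. Its rows are the available measurements, expressed in the sparsity basis. Put
$$\mu=\sum_{l=1}^m\max_j|U_{lj}|^2\ \ge1 .$$
Fourier and Hadamard matrices have $\mu=1$. Two-dimensional Fourier sampling of Haar wavelets has $\mu=O(\log m)$ [11, Theorem 6.2].

For a list $\Omega$ of $n$ rows, with repetitions allowed, let $U_\Omega$ be the matrix of those rows and let $A_\Omega=\sqrt{m/n}\,U_\Omega$. Then $\|A_\Omega\|_F^2=m$. We observe
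$$y_t=A_{\Omega_t}x_t+w_t,\qquad \|w_t\|\le\epsilon, \tag{1}$$
where $\Omega_t$ has length $n_t$ and is chosen before frame $t$ is acquired. If each entry of $Ux_t$ can be read with error at most $\sigma$, then $\epsilon=\sigma\sqrt m$ is valid. This is also the worst-case error of inverting a full scan.

### B. Overview of Results

Fix $0<\eta\le1$. We prove the following.

1. For every $T$ and $k$, some $(1+\eta)|T|+O(\eta^{-11}\mu k\log^7m)$ rows of $U$ allow modified-CS to recover stably all signals with at most $k$ nonzeros outside $T$. A randomized algorithm finds such rows in polynomial time (Theorem 1).
2. If these rows are used in closed loop and the support changes slowly, modified-CS is stable at all times with $n_t\le(1+\eta)S_0$ (Theorem 2).
3. The leading term $S_0$ is optimal, and it cannot be reached without feedback when $m/S_0$ is large (Theorem 3).

## II. Signal model for studying stability

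**Signal Model 1.** There are sets $N_t\subseteq[m]$ and parameters $S_0,k\ge1$, $\beta>0$, $\zeta\ge0$ such that the following hold.

1. *(support size)* $|N_t|\le S_0$ for all $t\ge0$.
2. *(slow change)* For $t\ge1$, all but at most $k$ indices $i\in N_t$ satisfy $|x_{t-1,i}|\ge\beta$.
3. *(tail)* $\|(x_t)_{N_t^c}\|_\infty\le\zeta$ and $\|(x_t)_{N_t^c}\|_1\le\sqrt k\,\zeta$ for all $t\ge0$.

Nothing in the model is random. Large coefficients may change arbitrarily between frames, and removals are not limited. Exactly sparse sequences have $\zeta=0$.

The model of [1], in which coefficients enter at magnitude $r$ and grow in steps of $r$, is a special case with $k=2S_a$, $\beta=2r$ and $\zeta=0$. Indeed, $S_a$ indices of $N_t$ are new, and $S_a$ others had magnitude $r$ at time $t-1$.

## III. Stability of modified-CS with sampling feedback

Algorithm 1 adds one step to modified-CS. It uses a threshold $\alpha$ and a sampling rule $T\mapsto\Omega(T)$.

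> **Algorithm 1: Modified-CS with sampling feedback**
>
> Given $\hat x_0$, let $\hat N_0=\{i:|\hat x_{0,i}|>\alpha\}$. For $t\ge1$:
>
> 1. *Sample.* Set $T=\hat N_{t-1}$ and $\Omega_t=\Omega(T)$, and acquire $y_t$.
> 2. *Modified-CS.* Let $\hat x_t$ minimize $\|x_{T^c}\|_1$ subject to $\|y_t-A_{\Omega_t}x\|\le\epsilon$.
> 3. *Support estimate.* Set $\hat N_t=\{i:|\hat x_{t,i}|>\alpha\}$.

In place of the RIP we use a robust null space condition for the single set $T$.

**Definition 1.** A matrix $A$ is *$(T,k,B)$-good* if
$$\|h\|\le B\|Ah\|+\frac{\|h_{T^c}\|_1}{4\sqrt k}\qquad\text{for all }h\in\mathbb C^m. \tag{2}$$

It gives an error bound by the usual cone argument (compare [5]).

**Lemma 1 (modified-CS error bound).** Let $A$ be $(T,k,B)$-good and let $\|y-Ax\|\le\epsilon$. Suppose that $|N\setminus T|\le k$ and $\|x_{N^c}\|_1\le\sqrt k\zeta$ for some set $N$. Then every modified-CS solution satisfies $\|\hat x-x\|\le4B\epsilon+\zeta$.

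*Proof:* Put $h=\hat x-x$ and $\Delta=N\setminus T$. Then $\|Ah\|\le2\epsilon$. Optimality gives $\|h_{(T\cup N)^c}\|_1\le\|h_\Delta\|_1+2\sqrt k\zeta$, so $\|h_{T^c}\|_1\le2\sqrt k(\|h\|+\zeta)$. By (2), $\|h\|\le2B\epsilon+(\|h\|+\zeta)/2$. ∎

The following theorem is our main technical result. It is proved in Sec. IV.

**Theorem 1 (row selection).** There are absolute constants $C_0,C_1$ with the following property. Let $0<\eta\le1$, $0<\delta\le1/2$ and $k\ge1$, and let the integer $S\le m$ satisfy
$$S\ge C_0\,\eta^{-11}\mu k\log^7(m/\delta). \tag{3}$$
For every $T$ with $|T|\le S$, Algorithm 2 below returns a list $\Omega$ of at most $(1+\eta)S$ rows in expected polynomial time. With probability at least $1-\delta$, the matrix $A_\Omega$ is $(T,k,C_1\eta^{-2})$-good.

Running time is counted in real arithmetic, with exact sampling from explicit one-dimensional distributions. To obtain the count in Sec. I-B, take $\delta=1/2$ and the smallest $S\ge|T|$ satisfying (3). If that $S$ exceeds $m$, use all rows.

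### A. Stability result for modified-CS

By Theorem 1 with $\delta=1/2$ and $S=S_0$, condition 2 below guarantees a good list for every $T$ with $|T|\le S_0$. Fix one such list, $\Omega(T)$, for each $T$. This rule does not depend on the signal or on time.

**Theorem 2 (stability of modified-CS with sampling feedback).** Assume Signal Model 1 and (1). Let $0<\eta\le1$ and $E=4C_1\eta^{-2}\epsilon+\zeta$. Suppose that

1. *(threshold)* $\alpha=E+\zeta$;
2. *(support size and change rate)* $S_0\ge C_0\eta^{-11}\mu k\log^7(2m)$;
3. *(size of established coefficients)* $\beta>2E+\zeta$;
4. *(initial time)* $\|x_0-\hat x_0\|\le E$.

Then, at every $t\ge1$,

1. $n_t\le(1+\eta)S_0$;
2. $\hat N_t\subseteq N_t$, and $\hat N_t$ contains every $i$ with $|x_{t,i}|\ge\beta$;
3. $\|x_t-\hat x_t\|\le E$.

Suppose instead that $\Omega_t$ is produced by a fresh run of Algorithm 2, and replace $\log^7(2m)$ by $\log^7(mt_{\max}/\delta)$, where $\delta\le1/2$. Then the conclusions hold for all $t\le t_{\max}$ with probability at least $1-\delta$. In both cases the signal and the noise may depend on all rows chosen so far, including $\Omega_t$.

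*Proof:* At any time, the bound $\|x_t-\hat x_t\|\le E$ implies conclusion 2. For $i\notin N_t$ it gives $|\hat x_{t,i}|\le\zeta+E=\alpha$. For $|x_{t,i}|\ge\beta$ it gives $|\hat x_{t,i}|\ge\beta-E>\alpha$.

Assume the bound at time $t-1$. Then $T=\hat N_{t-1}$ satisfies $|T|\le S_0$ and $|N_t\setminus T|\le k$. So $\Omega(T)$ has the claimed length, and Lemma 1 gives the bound at time $t$. Condition 4 starts the induction.

In the randomized case, a run whose input has size at most $S_0$ fails with conditional probability at most $\delta/t_{\max}$. Sum over the possible times of the first failure. ∎

### B. Discussion

Condition 4 holds after one full scan. For the signal model of [1], condition 3 reads $r>4C_1\eta^{-2}\epsilon$. The theorem then gives no extras, at most $2S_a$ misses, and error $O(\epsilon)$ for fixed $\eta$. These are the stability conclusions of [1, Theorem 1], with a different constant, from $(1+\eta)S_0$ Fourier samples.

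If $\mu k\log^7m=o(S_0)$, we may let $\eta\to0$. Noiseless, exactly sparse sequences are then recovered exactly from $(1+o(1))S_0$ samples per frame.

The next result, proved in Appendix E, shows that this count is optimal and that feedback is needed.

**Theorem 3 (lower bounds).** Consider Signal Model 1 with $\zeta=0$ and $2\le S_0\le m$. Allow arbitrary complex matrices $A_t$ with $n_t$ rows, and any causal decoder that is told $x_0$ and the supports.

1. *(with feedback)* If all sequences are recovered exactly when $\epsilon=0$, then on some sequence $n_t\ge S_0$ for all $t\ge1$.
2. *(without feedback)* Let $x_0=0$, and let the $A_t$ be fixed in advance with $\|A_t\|_F^2\le m$. Suppose that, for some $\epsilon>0$, the error is at most $B\epsilon$ for all sequences and noises. Then, with $d=\lfloor S_0/2\rfloor$, for every $t\ge S_0/k$,
$$n_t\ge\frac{d\log(\lfloor m/d\rfloor/2)-\log4}{4\log(1+4B)} .$$

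Thus, for worst-case stability with a fixed noise gain, Fourier rows chosen by feedback beat every prearranged sequence of matrices by a factor of order $\log(m/S_0)$.

### C. Limitations

The exponents 11 and 7 have not been optimized and the constants are large. We make no claim about practical image sizes and report no experiments. The sampler selects individual rows and may repeat one, so constraints on k-space trajectories are not modeled. Finally, we do not know how to verify (2) efficiently. For an infinite horizon we therefore prove that a sampling rule exists, while the polynomial-time guarantee depends polylogarithmically on the horizon.

## IV. Selecting the rows

A natural attempt is to take $(1+\eta)|T|$ rows that are good for LS on $T$ and to add a few random rows. The difficulty is that a coefficient outside $T$ leaks into the LS estimate. The added rows see its column only after this leakage has been subtracted, and what remains may be concentrated on very few rows.

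We draw the first rows from a smoothed, regularized form of volume sampling. Volume sampling is known to make LS unbiased [17], and a regularized determinantal version appears in [18]. Our key step, Lemma 3, shows that the leakage also has an exponential tail at every row. It is therefore spread out, and random rows detect the residual columns. A spreading property of the LS error was assumed in [1], on the basis of simulations. Lemma 3 proves a property of this kind for our design.

### A. Normalization and the algorithm

Enlarge $T$ so that $|T|=S$, which only strengthens (2). If $S=m$, return all rows. Otherwise put
$$\Lambda=\log\frac m\delta,\quad g=2\Big\lfloor\frac{\eta S}{28}\Big\rfloor,\quad\gamma=\frac gS,\quad\lambda=c_0\gamma^3g,\quad Q=\frac{3S}\lambda,\quad k'=\frac k{c_0\gamma^2}.$$
The absolute constant $c_0\in(0,1]$ is fixed in Sec. IV-C. The letter $C$ denotes absolute constants that depend on neither $c_0$ nor $C_0$.

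Once $c_0$ is fixed, we choose $C_0$ large. Since $k'Q^2=9k/(c_0^3\gamma^{10})$, condition (3) then ensures that $m$ is large, that $\eta/28\le\gamma\le\eta/14$, that $\lambda\ge1$, and that
$$g\ge C_2\,\mu k'Q^2\Lambda^7, \tag{4}$$
where $C_2$ is as large as the proofs require.

Replace row $l$ of $U$ by
$$c_l=\Big\lceil m\Big(\frac{\|U_{l,T}\|^2}S+\frac{\max_j|U_{lj}|^2}\mu\Big)\Big\rceil\ge1$$
copies. The total number $R$ of copies satisfies $m\le R\le3m$. For a copy $i\in[R]$ of row $l$, define
$$\phi_i=\sqrt{R/c_l}\,(U_{l,T})^*\in\mathbb C^S,\qquad\psi_j(i)=\sqrt{R/c_l}\,U_{lj}\quad(j\in T^c).$$
For functions on $[R]$, let $\langle u,u'\rangle=R^{-1}\sum_i\overline{u(i)}u'(i)$, with norm $\|\cdot\|_{L_2}$. The $\psi_j$ are orthonormal, and
$$\frac1R\sum_i\phi_i\phi_i^*=\mathrm{Id},\qquad\sum_i\phi_i\psi_j(i)=0,\qquad\|\phi_i\|^2\le3S,\qquad|\psi_j(i)|^2\le3\mu. \tag{5}$$

Write $f_z=\sum_jz_j\psi_j$. To $h\in\mathbb C^m$ we associate $v=h_T$, $z=h_{T^c}$ and
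$$H(i)=\phi_i^*v+f_z(i)=\sqrt{R/c_l}\,(Uh)_l .$$
Then $\|H\|_{L_2}=\|h\|$. Selecting a copy means measuring its row. Every list $\Omega$ of at most $2S$ copies satisfies
$$\sum_{i\in\Omega}|H(i)|^2\le3m\|U_\Omega h\|^2\le6S\|A_\Omega h\|^2. \tag{6}$$

Finally, let $p=g/R$, $K=\log R$ and $\Gamma=(\phi_i^*\phi_l)_{i,l\in[R]}$. Define the smooth step
$$\omega(s)=\frac1{1+\exp(K(s-s_0)/p)},$$
where $s_0$ is chosen so that $\int_0^1\omega=p$.

> **Algorithm 2: Row selection**
>
> 1. *Determinantal rows.* Draw $\mathcal D\subseteq[R]$ with probability proportional to $\det((p/\lambda)\Gamma_{\mathcal D,\mathcal D})$. Given $\mathcal D$, draw independent $s_1,\dots,s_R\in(0,1)$, with density $\omega/p$ for $i\in\mathcal D$ and uniformly otherwise. Set
> $$\omega_i=\omega(s_i),\qquad M=\lambda\,\mathrm{Id}+\sum_i\omega_i\phi_i\phi_i^*,\qquad\Omega_1=\mathcal D\cup\{i:s_i<3p\}.$$
> Repeat this trial until $|\Omega_1|\le S+12g$ and $\operatorname{tr}M^{-1}\le4/\gamma$.
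>
> 2. *Barrier rows.* Start with $G=M$ and do the following $g$ times. Compute
> $$Z=\Big(G-\frac\gamma{16}\mathrm{Id}\Big)^{-1},\qquad W_i=\frac{\phi_i^*Z^2\phi_i}{\operatorname{tr}Z-\operatorname{tr}G^{-1}}-\phi_i^*Z\phi_i .$$
> Draw $i$ with probability proportional to $W_i\mathbf 1\{W_i\ge1\}$. Append it to $\Omega_2$ with weight $1/W_i$, and replace $G$ by $Z^{-1}+\phi_i\phi_i^*/W_i$.
>
> 3. *Exploration rows.* Let $e_i=M^{-1/2}\phi_i$. Draw $\Omega_3=(i_1,\dots,i_g)$ independently from
> $$\pi_i=\frac1{2R}\Big(1+\frac{\|e_i\|^2}{\operatorname{tr}M^{-1}}\Big).$$
>
> 4. Output the concatenation $\Omega$ of $\Omega_1,\Omega_2,\Omega_3$.

The output has length at most $S+14g\le(1+\eta)S$. The weights are not used by the decoder. Step 2 is the randomized lower barrier step of [14, Algorithm 4.1], which is based on [13], started here from $M$.

### B. Properties of the three steps

The next four lemmas are proved in Appendices A–D.

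**Lemma 2 (law of step 1).** In one trial, $s=(s_1,\dots,s_R)$ has density $\det M(s)/(\lambda+g)^S$. The trial takes polynomial time and is accepted with probability at least $1/2$. It satisfies
$$\omega_i\le\mathbf 1\{i\in\Omega_1\}+1/R, \tag{7}$$
and $\mathbb E\,2^{|\Omega_1\cap I|}\le\exp(3(S+g)|I|/R)$ for every fixed $I\subseteq[R]$.

For a function $u$ on $[R]$, denote its regularized LS fit by
$$Lu=M^{-1}\sum_i\omega_i\phi_iu(i).$$

**Lemma 3 (the LS leakage is spread out).** Let $|u(i)|\le1$ for all $i$, let $\sum_i\phi_iu(i)=0$, and let $\|a\|^2\le3S$. In one trial of step 1, $X=\operatorname{Re}(a^*Lu)$ satisfies
$$\mathbb Ee^{\theta X}\le\exp(10\theta^2K^2Q^2)\qquad\text{for }|\theta|\le\frac1{10KQ}.$$

Define the residual columns $\rho_j(i)=\psi_j(i)-\phi_i^*L\psi_j$, and put $\rho_z=\sum_jz_j\rho_j$. Apply Lemma 3 with $u=\psi_j/\sqrt{3\mu}$, and with $a=\phi_i$ and $a=\sqrt{-1}\,\phi_i$. Conditioning on acceptance at most doubles probabilities. A union bound therefore gives, with probability at least $1-\delta/4$,
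$$\max_{i,j}|\rho_j(i)|\le C\sqrt\mu\,Q\Lambda^2. \tag{8}$$

Let $\bar\omega_i$ be $\mathbf 1\{i\in\Omega_1\}$ plus the total weight that $i$ receives in step 2. It is at most the multiplicity of $i$ in $\Omega$.

**Lemma 4 (conditioning).** Step 2 is well defined, and
$$\sum_i\bar\omega_i\phi_i\phi_i^*\succeq\frac{\gamma^2S}{32}\,\mathrm{Id}. \tag{9}$$
With probability at least $1-\delta/4$, for all $z$,
$$\sum_i\bar\omega_i|f_z(i)|^2\le CS\max\big(\|z\|^2,\ \|z\|_1^2/k'\big). \tag{10}$$

Let $\mathcal Z=\{z:\|z\|=1,\ \|z\|_1\le\sqrt{k'}\}$ and $\nu_i=1/(R\pi_i)$. Note that
$$\nu_i\le2,\qquad\nu_i\|e_i\|^2\le8/\gamma. \tag{11}$$
For $I\subseteq[g]$, define
$$\langle u,u'\rangle_I=\frac1{|I|}\sum_{l\in I}\nu_{i_l}\overline{u(i_l)}u'(i_l),\qquad V_I(z)=\frac1{|I|}\sum_{l\in I}\nu_{i_l}e_{i_l}f_z(i_l),$$
and write $\|u\|_I^2=\langle u,u\rangle_I$.

**Lemma 5 (detection outside $T$).** Fix an outcome of steps 1 and 2 satisfying (8) and (10). With probability at least $1-\delta/4$ over step 3, all $z\in\mathcal Z$ satisfy
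$$\|f_z\|_{[g]}^2\le2,\qquad|\langle f_z,\rho_z\rangle_{[g]}|\ge\frac12,\qquad\|V_{[g]}(z)\|^2\le\frac{18}{\gamma g}. \tag{12}$$

### C. Proof of Theorem 1

The running time follows from Lemma 2. With probability at least $1-\delta$, the bounds (8), (10) and (12) all hold. Fix such an outcome and write $A=A_\Omega$. Let $h$ be arbitrary, with $v,z,H$ as above.

We have $\phi_i^*v=H(i)-f_z(i)$. Thus (9), (6), (10) and the triangle inequality give
$$\|h\|\le\|v\|+\|z\|\le\frac{C_3}\gamma\Big(\|Ah\|+\max\big(\|z\|,\ \|z\|_1/\sqrt{k'}\big)\Big), \tag{13}$$
where $C_3\ge1$ does not depend on $c_0$. We now fix $c_0=(24C_3)^{-2}$.

If $\|z\|\le\|z\|_1/\sqrt{k'}$, then (13) already gives (2), because $C_3/(\gamma\sqrt{k'})=1/(24\sqrt k)$.

Otherwise, rescale $h$ so that $z\in\mathcal Z$, and put $q=v+Lf_z$. Then
$$H(i)=\phi_i^*q+\rho_z(i),\qquad Mq=\lambda v+\sum_i\omega_i\phi_iH(i).$$
Multiply the second identity by $q^*$ and apply Cauchy–Schwarz. Using (7), (6) and $\lambda\ge1$, we get
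$$q^*Mq\le\lambda\|v\|^2+\sum_i\omega_i|H(i)|^2\le6S\|Ah\|^2+2\lambda\|h\|^2 .$$
The first identity gives
$$\langle f_z,\rho_z\rangle_{[g]}=\langle f_z,H\rangle_{[g]}-V_{[g]}(z)^*M^{1/2}q .$$
By (6) and (11), $\|H\|_{[g]}^2\le12\gamma^{-1}\|Ah\|^2$. Hence (12) implies
$$\frac12\le\sqrt{\frac{24}\gamma}\,\|Ah\|+\sqrt{\frac{18}{\gamma g}}\Big(\sqrt{6S}\,\|Ah\|+\sqrt{2\lambda}\,\|h\|\Big)\le\frac{16}\gamma\|Ah\|+6\sqrt{c_0}\,\gamma\|h\| .$$
The maximum in (13) equals 1, so it is at most twice the last expression. Therefore
$$\|h\|\le33C_3\gamma^{-2}\|Ah\|+12C_3\sqrt{c_0}\,\|h\|=33C_3\gamma^{-2}\|Ah\|+\tfrac12\|h\| .$$
Since $\gamma\ge\eta/28$, this proves (2) with $C_1=66\cdot28^2C_3$. ∎

## V. Conclusions

We showed that, when the support changes slowly and its estimate determines the next sampling pattern, modified-CS is stable at all times from $(1+\eta)S_0$ Fourier samples per frame. The noise gain depends only on $\eta$. The count matches, up to the factor $1+\eta$, what is needed when the support is known, and no prearranged measurements achieve it in the worst case when $m/S_0$ is large. It remains open whether $|T|+k\,\mathrm{polylog}(m)$ Fourier rows always suffice for exact recovery by modified-CS.

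## Appendix

### A. Proof of Lemma 2

Expanding in principal minors gives
$$\det M(s)=\lambda^S\sum_{\mathcal D\subseteq[R]}\det\big((p/\lambda)\Gamma_{\mathcal D,\mathcal D}\big)\prod_{i\in\mathcal D}\frac{\omega_i}p . \tag{14}$$
So the density of $s$ is proportional to $\det M$.

Every minor of $M$ is affine in each $\omega_i$, because $\phi_i\phi_i^*$ has rank at most one. Integrating a minor over the cube therefore replaces each $\omega_i$ by $p$, and so replaces $M$ by $(\lambda+g)\mathrm{Id}$. This gives the normalization. Applied to the adjugate, it also gives $\mathbb EM^{-1}=(\lambda+g)^{-1}\mathrm{Id}$, so that $\mathbb E\operatorname{tr}M^{-1}\le1/\gamma$.

Since $\Gamma$ has rank $S$, we have $|\mathcal D|\le S$. Also $\mathbb E|\Omega_1\setminus\mathcal D|\le3pR=3g$. By Markov's inequality, each of the two acceptance tests fails with probability at most $1/4$.

We have $\omega\ge1/2$ to the left of $s_0$, and $2p<1$. Thus $\int_0^1\omega=p$ forces $s_0\le2p$. It follows that $\omega(s)\le e^{-K}=1/R$ for $s\ge3p$, which proves (7).

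Because $\Gamma^2=R\Gamma$, the set $\mathcal D$ is a determinantal process with marginal kernel $\Pi=p\Gamma/(\lambda+g)$. It can be sampled in polynomial time [20], and $\Pi_{ii}\le3S/R$. Hence
$$\mathbb E\,2^{|\mathcal D\cap I|}=\sum_{I'\subseteq I}\det\Pi_{I',I'}=\det(\mathrm{Id}+\Pi_{I,I})\le e^{3S|I|/R}.$$
Given $\mathcal D$, the remaining indices contribute a factor of at most $(1+3p)^{|I|}\le e^{3g|I|/R}$. ∎

### B. Proof of Lemma 3

We construct an injective map of the cube whose effect on the probability measure is $e^{\theta X}$ to first order. Similar changes of variables are used to prove exponential integrability on Wiener space [19].

Put $\xi=M^{-1}a$ and
$$\xi_i=\phi_i^*\xi,\qquad F_i=\operatorname{Re}\big(\overline{u(i)}\xi_i\big),\qquad\tau_i=\omega_i\phi_i^*M^{-1}\phi_i .$$
All of these depend on $s$. We have $X=\sum_i\omega_iF_i$ and $\sum_iF_i=0$. From $M\succeq\lambda\,\mathrm{Id}$, $\xi^*M\xi\le Q$ and $\tau_i\le Q\omega_i$, we obtain
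$$|\xi_i|\le Q,\qquad\sum_i\omega_i|\xi_i|^2\le Q,\qquad\sum_i\tau_i|\xi_i|^2\le Q^2,\qquad p\sum_i|\xi_i|^2=g\|\xi\|^2\le Q^2. \tag{15}$$

Let $b(\sigma)=\int_0^\sigma(\omega-p)$. This function is concave and vanishes at 0 and 1, and $0<b\le p$ between them. Direct differentiation gives
$$-K/p\le(\log\omega)'<0,\qquad|(\log\omega)''|\le(K/p)^2 .$$
Hence $\kappa_i:=-b(s_i)(\log\omega)'(s_i)$ lies in $[0,K]$. Define
$$\Psi_i(s)=s_i+\theta F_i(s)\,b(s_i).$$
For any fixed $|F|\le Q$, the map $\sigma\mapsto\sigma+\theta Fb(\sigma)$ fixes 0 and 1 and has derivative at least $1/2$. So $\Psi$ is a smooth map of $(0,1)^R$ into itself.

*Injectivity.* Suppose $\Psi(s)=\Psi(\tilde s)$, and mark quantities evaluated at $\tilde s$ with a tilde. The derivative bound gives $|s_i-\tilde s_i|\le2|\theta|p|\xi_i-\tilde\xi_i|$. Therefore
$$|\log(\tilde\omega_i/\omega_i)|\le2|\theta|K|\xi_i-\tilde\xi_i|\le0.4,$$
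and so $|\tilde\omega_i-\omega_i|\le4|\theta|K\omega_i|\xi_i-\tilde\xi_i|$. Since $M\xi=\tilde M\tilde\xi=a$, we have $M(\xi-\tilde\xi)=\sum_i(\tilde\omega_i-\omega_i)\phi_i\tilde\xi_i$. It follows that
$$(\xi-\tilde\xi)^*M(\xi-\tilde\xi)\le4|\theta|KQ\sum_i\omega_i|\xi_i-\tilde\xi_i|^2\le0.4\,(\xi-\tilde\xi)^*M(\xi-\tilde\xi).$$
Thus $\xi=\tilde\xi$, and then $s=\tilde s$.

*Change in the density.* By (14), $\det M$ is a polynomial in the $\omega_i$ with nonnegative coefficients. So $\log\det M$ is convex in the variables $\log\omega_i$, and its gradient in these variables is $(\tau_i)$. Taylor's formula gives
$$\log\omega(\Psi_i(s))-\log\omega_i\ge-\theta\kappa_iF_i-\theta^2K^2F_i^2 .$$
With (15), this yields
$$\log\frac{\det M(\Psi(s))}{\det M(s)}\ge-\theta\sum_i\tau_i\kappa_iF_i-\theta^2K^2Q^2. \tag{16}$$

*The Jacobian.* We have $\partial\xi/\partial s_l=|\omega'(s_l)|M^{-1}\phi_l\xi_l$. Put $P_{il}=\operatorname{Re}(\overline{u(i)}\,\phi_i^*M^{-1}\phi_l\,\xi_l)$. Then
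$$\frac{\partial\Psi_i}{\partial s_l}=\mathbf 1\{i=l\}\big(1+\theta F_i(\omega_i-p)\big)+\theta\,b(s_i)P_{il}|\omega'(s_l)| .$$
Conjugation by the diagonal matrix with entries $\sqrt{|\omega'(s_i)|/b(s_i)}$ turns this matrix into $\mathrm{Id}+J$, where
$$J_{il}=\theta\,\mathbf 1\{i=l\}F_i(\omega_i-p)+\theta\sqrt{\kappa_i\omega_i}\,P_{il}\sqrt{\kappa_l\omega_l}.$$
Since $\sum_iF_i=0$ and $\omega_iP_{ii}=\tau_iF_i$,
$$\operatorname{tr}J=\theta X+\theta\sum_i\tau_i\kappa_iF_i. \tag{17}$$

We next bound $\|J\|_F$. By (15),
$$\sum_iF_i^2(\omega_i-p)^2\le\sum_i(\omega_i+p)|\xi_i|^2\le2Q^2 .$$
Also $\sum_i\omega_i|\phi_i^*M^{-1}\phi_l|^2\le\phi_l^*M^{-1}\phi_l$, so
$$\sum_{i,l}\kappa_i\omega_i\kappa_l\omega_lP_{il}^2\le K^2\sum_l\tau_l|\xi_l|^2\le K^2Q^2 .$$
Thus $\|J\|_F\le3|\theta|KQ<1/2$.

For complex $|x|\le1/2$ we have $\log|1+x|\ge\operatorname{Re}x-|x|^2$. The squared moduli of the eigenvalues of $J$ sum to at most $\|J\|_F^2$. Therefore
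$$\log|\det D\Psi|\ge\operatorname{tr}J-9\theta^2K^2Q^2. \tag{18}$$

*Conclusion.* Add (16) and (18). By (17), the terms $\sum_i\tau_i\kappa_iF_i$ cancel. Since $\Psi$ is injective, the change of variables formula gives
$$1\ge\mathbb E\Big[\frac{\det M(\Psi(s))}{\det M(s)}\,|\det D\Psi(s)|\Big]\ge\mathbb E\exp(\theta X-10\theta^2K^2Q^2).\qquad∎$$

### C. Proof of Lemma 4

*Lower bound.* Suppose that $G\succ0$ and $\operatorname{tr}G^{-1}\le4/\gamma$, as is true initially. Then $G\succeq(\gamma/4)\mathrm{Id}$, so $G^{-1}\prec Z\preceq\frac43G^{-1}$. Moreover,
$$0<\operatorname{tr}Z-\operatorname{tr}G^{-1}=\frac\gamma{16}\operatorname{tr}(ZG^{-1})\le\frac\gamma{16}\operatorname{tr}Z^2 .$$
By (5), the average of the $W_i$ is at least $16/\gamma-16/(3\gamma)\ge2$. Hence
$$\sum_{i:W_i\ge1}W_i\ge R, \tag{19}$$
and the draw is well defined. By the Sherman–Morrison formula, the inverse of the updated matrix has trace
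$$\operatorname{tr}Z-\frac{\phi_i^*Z^2\phi_i}{W_i+\phi_i^*Z\phi_i}=\operatorname{tr}G^{-1}.$$
So the hypothesis on $G$ persists.

After $g$ steps, $G\succ0$ says that $M$ plus the added rank-one terms exceeds $(\gamma g/16)\mathrm{Id}$. By (7), $M\preceq2\lambda\,\mathrm{Id}+\sum_{i\in\Omega_1}\phi_i\phi_i^*$. Since $2\lambda\le\gamma g/32$, this proves (9).

*Upper bound.* Fix $I\subseteq[R]$ and write $\bar\omega(I)=\sum_{i\in I}\bar\omega_i$. One barrier step adds to $I$ a weight in $[0,1]$. By (19), its conditional mean is at most $|I|/R$. Use $2^x\le1+x$ on $[0,1]$, Lemma 2, and a factor 2 for acceptance. This gives
$$\mathbb E\,2^{\bar\omega(I)}\le2\exp(4S|I|/R). \tag{20}$$

We combine (20) with Maurey's empirical method and a decomposition into level sets, as in RIP proofs such as [9]. By homogeneity, assume $\|z\|\le1$ and $\|z\|_1\le\sqrt{k'}$. Then $|f_z|\le\sqrt{3\mu k'}$. Let $\ell$ range over the powers of two in $[1,\sqrt{3\mu k'}]$. There are at most $C\Lambda$ of these.

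Each $f_z$ is a convex combination of the at most $4m$ functions $c\sqrt{2k'}\,\psi_j$ with $c^4=1$. Average $\lceil C\mu k'\Lambda/\ell^2\rceil$ independent draws from this combination. By Hoeffding's inequality, the average is within $\ell/4$ of $f_z$ at all $R$ points with positive probability. The possible averages thus form a deterministic sup-norm $\ell/4$-net $\mathcal N_\ell$, with
$$\log|\mathcal N_\ell|\le C\mu k'\Lambda^2/\ell^2 .$$

Apply (20) and Markov's inequality to every set $I=\{|\tilde f|>3\ell/4\}$ with $\tilde f\in\mathcal N_\ell$. Since $\mu k'/\ell^2\ge1/3$, with probability at least $1-\delta/4$ all these sets, for all $\ell$, satisfy
$$\bar\omega(I)\le C\big(S|I|/R+\mu k'\Lambda^2/\ell^2\big).$$
If $\tilde f$ approximates $f_z$, then $\{|f_z|>\ell\}\subseteq I\subseteq\{|f_z|>\ell/2\}$. Pointwise,
$$|f_z|^2\le1+4\sum_\ell\ell^2\mathbf 1\{|f_z|>\ell\},\qquad\sum_\ell\ell^2\mathbf 1\{|f_z|>\ell/2\}\le6|f_z|^2 .$$
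Using also $\bar\omega([R])\le2S$ and (4), we conclude that
$$\sum_i\bar\omega_i|f_z(i)|^2\le2S+CS\|f_z\|_{L_2}^2+C\mu k'\Lambda^3\le CS.\qquad∎$$

### D. Proof of Lemma 5

We use two published results.

**Concentration on $\ell_1$ balls** [10, Theorem 1.1]. Let $Y_1,\dots,Y_n$ be independent copies of a vector $Y\in\mathbb C^d$ whose coordinates have modulus at most $D$. Let $\mathcal Z\subseteq\{\|z\|_1\le\sqrt{k'}\}$, and let $\varepsilon>0$ be below an absolute constant. Suppose that
$$n\ge CD^2\varepsilon^{-2}k'\log(ed)\log^2(k'D^2/\varepsilon).$$
Then, with probability at least $1-2\exp(-\varepsilon^2n/(k'D^2))$,
$$\sup_{z\in\mathcal Z}\Big|\frac1n\sum_l|Y_l^*z|^2-\mathbb E|Y^*z|^2\Big|\le C\varepsilon\Big(1+\sup_{z\in\mathcal Z}\mathbb E|Y^*z|^2\Big).$$

**Matrix Chernoff bound** [21]. Let $\Sigma$ be a sum of independent positive semidefinite $S\times S$ matrices, each of norm at most $\varrho$. Then $\Pr(\|\Sigma\|\ge x)\le S\,2^{-x/\varrho}$ for $x\ge2e\|\mathbb E\Sigma\|$.

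The first result has the following consequence. Fix $I\subseteq[g]$, $0<\varepsilon\le1$ and $D^2\ge3\mu$. Let $\chi_j$, $j\in T^c$, be fixed functions with $|\chi_j|\le D$. Suppose that $\chi_z=\sum_jz_j\chi_j$ satisfies $\|\chi_z\|_{L_2}\le1$ on $\mathcal Z$. If $|I|\ge CD^2k'\varepsilon^{-2}\Lambda^3$, then, except with probability $e^{-20\Lambda}$,
$$\sup_{z\in\mathcal Z}\big|\langle\chi_z,f_z\rangle_I-\langle\chi_z,f_z\rangle\big|\le\varepsilon. \tag{21}$$
To see this, apply the result with accuracy $\varepsilon/C$ to the four linear forms $z\mapsto\sqrt{\nu_i}\,(f_z(i)+c\chi_z(i))$, where $c^4=1$ and $i\sim\pi$. Then polarize. All logarithms are $O(\Lambda)$, because $|I|\le m$.

*The first two claims.* Taking $\chi_j=\psi_j$ in (21) gives $\|f_z\|_{[g]}^2\le2$.

By Cauchy–Schwarz, (7) and (10), every $z\in\mathcal Z$ satisfies
$$\lambda\|Lf_z\|^2\le(Lf_z)^*M(Lf_z)\le\sum_i\omega_i|f_z(i)|^2\le CS .$$
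By (5), $\langle f_z,\rho_z\rangle=1$ and $\|\rho_z\|_{L_2}^2=1+\|Lf_z\|^2\le CQ$. Apply (21) to $\chi_j=\rho_j/(C\sqrt Q)$ with $\varepsilon=1/(2C\sqrt Q)$. By (8), we may take $D^2=C\mu Q\Lambda^4$. The required sample size is $C\mu k'Q^2\Lambda^7$, which (4) provides. This proves the second claim.

*The third claim.* We decouple the sum. Fix $I\subset[g]$ with $|I|=g/2$, let $I^c=[g]\setminus I$, and define
$$\chi_z(i)=e_i^*V_I(z).$$
This is linear in $z$ and depends only on the draws in $I$. By (5),
$$V_I(z)^*V_{I^c}(z)=\langle\chi_z,f_z\rangle_{I^c},\qquad\langle\chi_z,f_z\rangle=0 .$$
Each of the next three estimates fails with probability at most $e^{-20\Lambda}$.

1. The value $\chi_j(i)$ is the average of the independent terms $\nu_{i_l}\phi_i^*M^{-1}\phi_{i_l}\psi_j(i_l)$, $l\in I$. These are centered and bounded by $2Q\sqrt{3\mu}$. Their second moment is at most $6\mu\,\phi_i^*M^{-2}\phi_i\le2\mu Q^2/g$. Bernstein's inequality and a union bound give $\max_{i,j}|\chi_j(i)|\le C\sqrt\mu\,Q\Lambda/g$.

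2. The matrix $\Sigma=(2/g)\sum_{l\in I}\nu_{i_l}e_{i_l}e_{i_l}^*$ has mean $M^{-1}\preceq\lambda^{-1}\mathrm{Id}$. By (11), its summands have norm at most $16/(\gamma g)\le16/\lambda$. The matrix Chernoff bound gives $\|\Sigma\|\le C\Lambda/\lambda$.

3. By (21), $\|f_z\|_I^2\le2$ on $\mathcal Z$.

The last two estimates imply that, on $\mathcal Z$,
$$\|\chi_z\|_{L_2}^2=V_I(z)^*M^{-1}V_I(z)\le\frac{\|\Sigma\|\,\|f_z\|_I^2}\lambda\le\frac{C\Lambda}{\lambda^2}\le\Big(\frac{CQ\Lambda}g\Big)^2 .$$
Condition on draws in $I$ for which all three estimates hold. Apply (21) on $I^c$ to the functions $g\chi_j/(CQ\Lambda)$, with $D^2=3\mu$ and $\varepsilon=1/(CQ\Lambda)$. This needs $g\ge C\mu k'Q^2\Lambda^5$, which follows from (4). So, except with probability $4e^{-20\Lambda}$,
$$\sup_{z\in\mathcal Z}|V_I(z)^*V_{I^c}(z)|\le1/g. \tag{22}$$

By Markov's inequality, the fraction of halves $I$ violating (22) is at most $g^{-2}$, except with probability $4m^2e^{-20\Lambda}$. For every half, (11) and (4) give the deterministic bound $\|V_I(z)\|^2\le48\mu k'/\gamma\le g$. Thus the average of $|V_I(z)^*V_{I^c}(z)|$ over all halves is at most $2/g$, uniformly on $\mathcal Z$.

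Write $Y_l=\nu_{i_l}e_{i_l}f_z(i_l)$. The average of $V_I(z)^*V_{I^c}(z)$ over all halves equals $\sum_{l\ne l'}Y_l^*Y_{l'}/(g(g-1))$. Therefore, by (11) and the first claim,
$$\|V_{[g]}(z)\|^2\le\frac1{g^2}\sum_l\|Y_l\|^2+\frac2g\le\frac8{\gamma g}\|f_z\|_{[g]}^2+\frac2g\le\frac{18}{\gamma g}.$$
The total failure probability is at most $(2+4m^2)e^{-20\Lambda}\le\delta/4$. ∎

### E. Proof of Theorem 3

*Claim 1.* Take a constant sequence with $S_0$ entries equal to $\beta$ and all others zero. At any time $t\ge1$, it could change to an arbitrary vector on the same support. The matrix $A_t$ is chosen before this change is observed, so it must be injective on that support. Hence $n_t\ge S_0$.

*Claim 2.* Let $h$ be $S_0$-sparse with $\|A_th\|\le2\epsilon$. Starting from zero, add at most $k$ very large entries per frame, so as to reach at time $t$ a vector $x$ with the same support as $h$. Both $x_t=x+h/2$ and $x_t=x-h/2$ are then admissible. With noises $-A_th/2$ and $A_th/2$, they give the same observations and supports. So $\|h\|\le2B\epsilon$. By scaling,
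$$\|A_th\|\ge\|h\|/B\qquad\text{for all $S_0$-sparse }h. \tag{23}$$

The rest is a standard packing argument. Take $d$ disjoint blocks of $b=\lfloor m/d\rfloor$ coordinates each. Consider the $(2b)^d$ vectors with one entry $\pm1$ in each block and zeros elsewhere. Their average value of $\|A_tx\|^2$ is at most $m/b\le2d$. So at least half of them satisfy $\|A_tx\|\le2\sqrt d$.

At most $2^d(2b)^{d/2}$ of the vectors differ from a given one in fewer than $d/2$ blocks. Greedy selection from that half therefore gives at least $\frac12(b/2)^{d/2}$ vectors at mutual distance at least $\sqrt d$. By (23), their images are $\sqrt d/B$-separated points in a ball of radius $2\sqrt d$ in $\mathbb R^{2n_t}$. Comparing volumes gives
$$\tfrac12(b/2)^{d/2}\le(1+4B)^{2n_t}.$$
Taking logarithms proves the claim. ∎
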